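# On Convexification of State Constraint Multipliers in Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximum principle for differential inclusions with a nonsmooth state constraint, the measure multiplier takes its directions from a convex hull of limiting subgradients. We study, for time-independent constraints, how far this convex hull can be removed. Three constructions show where it must stay. For every nondegenerate Lipschitz constraint, any measure of Clarke normals along an arc, carried by a closed nowhere dense set of times, is up to scale the only measure multiplier of some problem whose solution agrees with the arc on that set. For a Lipschitz constraint in $\mathbb R^3$, the only multiplier can have a constant density that is never a limiting normal. For a piecewise linear constraint in $\mathbb R^4$ and a constant optimal arc, there may be no multiplier made entirely of limiting normals. We also prove a matching maximum principle. For Lipschitz inclusions and semialgebraic constraint sets, the absolutely continuous part of the multiplier can be chosen to consist of limiting normals outside a closed nowhere dense set of times. This set is finite if the optimal arc is piecewise analytic.

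**Keywords** State constraint · Maximum principle · Limiting normal cone · Differential inclusion · Bolza problem

**Mathematics Subject Classification** 49K21 · 49J52 · 49J53

## 1 Introduction

The aim of this paper is to find out how much convexification a nonsmooth state constraint $g(x(t))\le0$ requires in the maximum principle. In Ioffe's theorem [1, Theorem 3.3], the transversality condition involves no convex hull, and the Euler–Lagrange inclusion only a partial one. The state constraint, however, contributes a measure $\gamma(t)\mu(dt)$ with $\gamma(t)$ in the fully convexified set $\partial_C^>g(\bar x(t))$.

Some convexification is plainly needed: a taut string bent over a corner receives an impulse lying between the normals of the two sides. But the convex hull also admits false extremals, such as a heavy string balanced along the ridge of a roof. One might hope to confine it to the atoms of $\mu$, or to drop it for simple constraints or simple arcs.

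We show that all these hopes fail. For any nondegenerate constraint, every Clarke normal is needed, in the absolutely continuous and singular continuous parts as well as in the atoms (Theorem 3.1). On a suitable Lipschitz floor, a straight heavy string is optimal although the reaction is nowhere a limiting normal (Theorem 3.2). Even a piecewise linear constraint and a constant optimal arc do not allow the convex hull to be dropped altogether (Theorem 3.3).

The examples leave room for one improvement, and we prove it. For any measure $m$ fixed in advance, there is a multiplier whose density with respect to $m$ is a limiting normal to a certain tangent cone along the optimal arc (Theorem 3.4). For semialgebraic sets, this gives limiting normals to the constraint set itself outside a closed nowhere dense set of times. The inclusion is assumed Lipschitz, but no convexity, normality or regularity of multipliers is required.

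Let us recall the earlier work. Measure multipliers for nonsmooth state constraints appear in Vinter and Pappas [2] and in Clarke's book [3], where $\partial_C^>g$ is used. The convexified set was retained while the other conditions were sharpened by Loewen and Rockafellar [4], Vinter and Zheng [5], Bettiol, Boccia and Vinter [6], and Ioffe [1]. Conditions for general functionals on continuous arcs [1, Theorem 3.1], [7] allow one to use the nonconvex $G$-subdifferential of $\max_t g(x(t))$. We shall see that this still admits the string on the ridge.

The underlying difficulty is that weak limits convexify pointwise normal cones; see Mehlitz and Wachsmuth [8] for Lebesgue spaces. The closest positive result I know is that of Harder and Wachsmuth [9], who obtain pointwise limiting normals for a class of complementarity problems in Lebesgue spaces. I know of no such result for state constraints, whose multipliers may concentrate as well as oscillate.

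Our proof uses the reduction to Bolza problems from [1]. It passes to tangent cones before taking limiting normals, as is done for finite-dimensional complementarity problems [10], and it suppresses oscillation by quadratic perturbations of the Borwein–Preiss type [11]. The new step is a sequence of small tightenings of the constraint, which forces all concentrating mass into a measure singular with respect to $m$.

Section 2 collects preliminary facts, and Section 3 states the results. Sections 4 and 5 contain the proofs. Section 6 raises a remaining question.

## 2 Preliminaries

The time interval is $[0,1]$. We write $|\cdot|$ for the Euclidean norm, $B$ and $B(x,r)$ for closed balls, and $\mathcal C$ for the space of continuous $\mathbb R^n$-valued functions with the uniform norm. The norm in $W^{1,1}$ is $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$. For a vector measure $\nu$, we denote its variation by $|\nu|$ and its action on $h\in\mathcal C$ by $\langle\nu,h\rangle$. The symbol $d\nu/dm$ stands for the density of the part of $\nu$ that is absolutely continuous with respect to $m$.

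### 2.1 Normals and Subdifferentials

The symbols $\partial$, $\partial_C$ and $\partial_G$ denote the limiting, Clarke and $G$-subdifferentials [3, 12, 13]. For a closed set $A$, let $T(A,x)$ be the contingent cone, $N(A,x)$ the limiting normal cone, and $N_C(A,x)$ its closed convex hull. If $Q$ is a closed cone, every Fréchet normal to $Q$, at any point, belongs to $N(Q,0)$. By [12, Proposition 6.27],

$$N(T(A,x),0)\subset N(A,x).\tag{1}$$

From now on, $g:\mathbb R^n\to\mathbb R$ is Lipschitz with constant $K>0$, and $A=\{g\le0\}$. For $x\in A$ put

$$\partial_C^>g(x)=\operatorname{conv}\{\lim\gamma_i:\ \gamma_i\in\partial g(x_i),\ x_i\to x,\ g(x_i)>0\}.$$

This set is empty at interior points of $A$. If $g=d(\cdot,A)$, it is the convex hull of the unit limiting normals.

Fix a continuous arc $\bar x$ in $A$. For $r>0$, let $\Gamma_r$ be the closure of

$$\{(t,\gamma):\ \gamma\in\partial_Cg(x)\text{ for some }x\in B(\bar x(t),r)\text{ with }g(x)>0\}.$$

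These sets are compact. The section of $\Gamma_0=\bigcap_{r>0}\Gamma_r$ at $t$ has convex hull $\partial_C^>g(\bar x(t))$.

**Proposition 2.1** *Let $x,x'\in B(\bar x(t),r)$ and $c\ge0$. If $g(x)\le c$ and $\langle\gamma,x'-x\rangle\le-c$ whenever $(t,\gamma)\in\Gamma_r$, then $x'\in A$.*

*Proof* The function $f(s)=g(x+s(x'-x))$ satisfies $f'\le-c$ almost everywhere on $\{s\in[0,1]:f(s)>0\}$. If $f(1)>0$, it follows that $f>0$ on $[0,1]$. Then $f(1)\le f(0)-c\le0$, a contradiction. ∎

### 2.2 Tangent Cones Along an Arc

Define

$$T(t)=\Big\{h:\ \lim_{s\to t,\ \delta\downarrow0}\delta^{-1}d(\bar x(s)+\delta h,A)=0\Big\},$$

where $s=t$ is allowed. This closed cone lies between the Clarke tangent cone and the contingent cone at $\bar x(t)$. It need not be convex.

**Proposition 2.2** *Suppose $0\notin\partial_C^>g(\bar x(t))$ for all $t$. There are $r>0$ and $e\in\mathcal C$ such that the convex cones $C(t)=\mathbb R_+(e(t)+B)$ have the following properties.*

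*(a) If $x,x'\in B(\bar x(t),r)$, $x\in A$ and $x'-x\in C(t)$, then $x'\in A$.*

*(b) $T(t)+C(t)\subset T(t)$. Consequently, $|w|\le-\langle w,e(t)\rangle$ for $w\in N(T(t),0)$.*

*(c) For $b\in\mathcal C$, the function $d(b(t),T(t))$ is upper semicontinuous.*

*Proof* For each $t$, separation gives $e_t$ with $\langle\gamma,e_t\rangle<-K$ on $\partial_C^>g(\bar x(t))$. By compactness, this persists for $(s,\gamma)\in\Gamma_r$ with $s$ near $t$ and $r$ small. A finite partition of unity gives $e$ and $r$ with $\langle\gamma,e(t)\rangle<-K$ on $\Gamma_r$. Since $|\gamma|\le K$, Proposition 2.1 yields (a), and (b) follows.

Let $h\in T(t)$ and $\varepsilon>0$. For $s$ near $t$ and small $\delta$, the point $\bar x(s)+\delta h$ is within $\varepsilon\delta$ of $A$. By (a), $\bar x(s)+\delta(h+\varepsilon e(t))\in A$. Thus $h+\varepsilon e(t)\in T(t')$ for all $t'$ near $t$, which proves (c). ∎

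We call an arc *piecewise analytic* if it is real analytic on each of finitely many closed intervals covering $[0,1]$.

**Proposition 2.3** *If $A$ is semialgebraic, then $T(t)=T(A,\bar x(t))$ outside a closed nowhere dense set of times. This set can be taken finite if $\bar x$ is piecewise analytic.*

*Proof* We use standard properties of semialgebraic sets [14]. The function $f_\delta(x,h)=\delta^{-1}d(x+\delta h,A)$, $x\in A$, is continuous in $x$ and 1-Lipschitz in $h$. Being bounded and semialgebraic in $\delta$, it has a limit as $\delta\downarrow0$.

Let $M\subset A$ be a semialgebraic manifold. Call $x\in M$ *good* if, for every $h$, the function $f_\delta(x',h)$ has a limit as $\delta\downarrow0$ and $x'\to x$ in $M$. For fixed $h$ and $\varepsilon>0$, the relatively closed sets

$$\{x\in M:\ |f_\delta(x,h)-f_{\delta'}(x,h)|\le\varepsilon\text{ for all }0<\delta,\delta'\le1/j\},\qquad j\ge1,$$

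cover $M$. By Baire's theorem, the union of their interiors is dense. A point lying in this union for all rational $h$ and $\varepsilon$ is good. So the remaining points form a meager semialgebraic subset of $M$, whose closure has smaller dimension than $M$.

Induction on dimension now partitions $A$ into finitely many locally closed semialgebraic sets $M_i$, each consisting of points that are good relative to it. The required equality holds on the interior of each $\bar x^{-1}(M_i)$. These finitely many preimages are locally closed and cover $[0,1]$, so their interiors have dense union. If $\bar x$ is piecewise analytic, each preimage is a finite union of points and intervals. ∎

### 2.3 The Generalized Bolza Problem

We need the following case of [1, Theorem 3.1].

**Proposition 2.4** *Let $\hat x$ be a $W^{1,1}$-local minimizer, with finite value, of $\varphi(x)+\int_0^1L(t,x,\dot x)\,dt$. Suppose $\varphi$ is Lipschitz near $\hat x$ in $\mathcal C$, the integrand is measurable, and*

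$$|L(t,x,v)-L(t,x',v')|\le R(t)|x-x'|+c|v-v'|$$

*for $x,x'$ in a tube around $\hat x$, with $R$ summable. Then there are $\theta\in\partial_G\varphi(\hat x)$ and a summable $q$ such that $p(t)=-\int_t^1q\,ds-\theta([t,1])$ vanishes at zero and, almost everywhere,*

$$q(t)\in\operatorname{conv}\{q:(q,p(t))\in\partial L(t,\hat x(t),\dot{\hat x}(t))\},$$

$$L(t,\hat x(t),u)-L(t,\hat x(t),\dot{\hat x}(t))\ge\langle p(t),u-\dot{\hat x}(t)\rangle\quad\text{for all }u.$$

## 3 Statement of the Problem and Main Results

Consider the problem

$$\text{minimize }\ell(x(0),x(1))\quad\text{s.t.}\quad\dot x\in F(t,x),\quad(x(0),x(1))\in S,\quad g(x(t))\le0\ \ \forall t.\tag{OC}$$

The hypotheses at a feasible arc $\bar x$ are:

- **(H₁)** $\ell$ is Lipschitz near $(\bar x(0),\bar x(1))$, and $S$ is closed.
- **(H₂)** $g$ is Lipschitz with constant $K$.
- **(H₃)** $F$ has nonempty closed values, $t\mapsto\operatorname{Graph}F(t,\cdot)$ is measurable, and $F(t,x)\subset F(t,x')+R(t)|x-x'|B$ for $x,x'\in B(\bar x(t),\bar\varepsilon)$, where $\bar\varepsilon>0$ and $R$ is summable.

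These imply the hypotheses of [1, Theorem 3.3].

A *multiplier* consists of $\lambda\ge0$, a finite measure $\mu\ge0$, a $\mu$-measurable $\gamma$ with $\gamma(t)\in\partial_C^>g(\bar x(t))$ $\mu$-a.e., a summable $q$, and a function

$$p(t)=p(0)+\int_0^tq\,ds+\nu([0,t)),\qquad\nu=\gamma\mu,$$

such that:

1. $\lambda+\sup_t|p(t)|+\mu([0,1])>0$;
2. $(p(0),-p(1)-\nu(\{1\}))\in\lambda\partial\ell(\bar x(0),\bar x(1))+N(S,(\bar x(0),\bar x(1)))$;
3. $q(t)\in\operatorname{conv}\{q:(q,p(t))\in N(\operatorname{Graph}F(t,\cdot),(\bar x(t),\dot{\bar x}(t)))\}$ a.e.;
4. $\langle p(t),u-\dot{\bar x}(t)\rangle\le0$ for all $u\in F(t,\bar x(t))$, a.e.

Ioffe's theorem says that every $W^{1,1}$-local solution has a multiplier.

Two of our examples have an integral cost. We put them in the form (OC) by adding a state $\zeta$ with $\zeta(0)=0$ and $\dot\zeta\ge L(t,x,\dot x)$. The hypotheses hold in both examples, and conditions 3 and 4 give $p=\lambda L_v$ and $q=\lambda L_x$ for the original components.

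**Theorem 3.1** *Assume (H₂), and suppose $0\notin\partial_C^>g(x)$ for all $x\in A$. Let $x_0\in W^{1,1}$ be an arc in $A$, let $E\subset[0,1]$ be closed and nowhere dense, and let $\varepsilon>0$. Let $\nu_0$ be a vector measure carried by $E$ with*

$$\frac{d\nu_0}{d|\nu_0|}(t)\in N_C(A,x_0(t))\qquad|\nu_0|\text{-a.e.}$$

*Then there are an arc $\bar x$ in $A$, with $\bar x=x_0$ on $E$ and $\|\bar x-x_0\|_{1,1}<\varepsilon$, and convex $C^1$ functions $\ell_0$ and $L(t,\cdot)$, such that $\bar x$ is the unique global minimizer of*

$$\ell_0(x(0))+\int_0^1L(t,\dot x)\,dt$$

*among arcs in $A$, and every multiplier satisfies $\lambda>0$ and $\nu=\lambda\nu_0$.*

The assumption on $g$ excludes only degenerate points: if $0\in\partial_C^>g(\bar x(t_0))$, a unit mass at $t_0$ with $\gamma=0$ is a multiplier whatever the cost and dynamics. Thus, for any nondegenerate constraint, no cone depending only on $A$ and $x$ can replace $N_C(A,x)$ unless it contains it. Since $E$ may have positive Lebesgue measure, this applies to the absolutely continuous part too.

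For general Lipschitz constraints, convexification can be needed at every time. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

**Theorem 3.2** *There is a Lipschitz function $H:\mathbb R^2\to\mathbb R$ for which $\bar x(t)=te_1$ is a strong local minimizer in the free end point problem*

$$\text{minimize }\int_0^1\Big(\tfrac12|\dot x-e_1|^2+x_3\Big)dt\quad\text{s.t.}\quad H(x_1,x_2)-x_3\le0.\tag{2}$$

*Every multiplier has $\lambda>0$ and $\nu=-\lambda e_3\,dt$, whereas $-e_3\notin N(A,\bar x(t))$ for every $t$.*

The third obstruction involves neither a complicated set nor a complicated arc.

**Theorem 3.3** *There is a problem (OC) in $\mathbb R^4$ with free end points, linear $\ell$, a constant polytope $F$, and a positively homogeneous piecewise linear $g$, such that $\bar x\equiv0$ is a global solution but no multiplier satisfies $\gamma(t)\in N(A,0)$ $\mu$-a.e.*

Here is the improvement that remains possible.

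**Theorem 3.4** *Let $\bar x$ be a $W^{1,1}$-local solution of (OC), and assume (H₁)–(H₃). For every finite nonnegative Borel measure $m$ on $[0,1]$, there is a multiplier such that*

$$\frac{d\nu}{dm}(t)\in N(T(t),0)\qquad m\text{-a.e.}$$

Proposition 2.3 and (1) give the following consequence.

**Corollary 3.5** *Suppose in addition that $A$ is semialgebraic. There is a closed nowhere dense set $E$, depending only on $A$ and $\bar x$, such that for every $m$ some multiplier satisfies*

$$\frac{d\nu}{dm}(t)\in N(A,\bar x(t))\qquad\text{for }m\text{-a.e. }t\notin E.$$

*If $\bar x$ is piecewise analytic, $E$ can be taken finite.*

Each restriction in the corollary corresponds to one example. By Theorem 3.1, any closed nowhere dense set can be exceptional, already for $A=\{x_2\ge-|x_1|\}$. By Theorem 3.2, semialgebraic sets cannot be replaced by Lipschitz epigraphs, even for analytic arcs. By Theorem 3.3, in which $T(t)=A$ for all $t$, the conclusion cannot be extended to the whole of $\nu$. It does cover the whole of $\nu$ outside $E$ when the measures $\nu$ of all multipliers are absolutely continuous with respect to one $m$.

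*Remark 3.1* Take $H=-|x_2|$ in (2). The arc $te_1$ has a multiplier, necessarily with $\lambda>0$ and $\nu=-\lambda e_3dt$. Corollary 3.5 rejects this arc. The $G$-subdifferential of $\eta(x)=\max_tg(x(t))$ does not. Indeed, $-(N-1)^{-1}e_3\sum_{i=1}^{N-1}\delta_{i/N}$ is a Dini–Hadamard subgradient of $\eta$ at $(t,N^{-1}\sin\pi Nt,0)$, because nearby arcs cross the ridge near each $i/N$. Letting $N\to\infty$ gives $-e_3dt\in\partial_G\eta(te_1)$.

## 4 The Examples: Proofs of Theorems 3.1–3.3

### 4.1 Proof of Theorem 3.1

**1.** By Proposition 2.2(a), applied along $x_0$, any $y\in A$ close to $x_0(t)$ is joined to $x_0(t)$ by a short path in $A$. It consists of the segments from these two points to $y+|y-x_0(t)|e(t)$.

We claim that, for each $k$, there are finitely many times $t_i\in E$, points $y_i\in A$, and Fréchet normals $v_i$ to $A$ at $y_i$, indexed by a set $I_k$, such that $\nu_k=\sum_{i\in I_k}v_i\delta_{t_i}$ satisfies

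$$\sup_t|\nu_0([t,1])-\nu_k([t,1])|\le2^{-k}.\tag{3}$$

Moreover, the total length of the paths joining $x_0(t_i)$ to $y_i$ can be made less than $2^{-k}\varepsilon/4$.

Partition $[0,1]$ into finitely many points and open intervals, each interval having $|\nu_0|$-measure at most $2^{-k-2}$. A barycenter in $\mathbb R^n$ is a finite convex combination of the values being averaged. So on each interval we can replace $\nu_0$ by finitely many atoms at points $t\in E$, with values in $N_C(A,x_0(t))$, the same sum, and no larger variation. This changes the tails in (3) by at most $2^{-k-1}$. Next approximate each atom by a finite sum of limiting normals. Finally, approximate these by Fréchet normals at sufficiently close points. This proves the claim.

Choose $\delta_k$ strictly decreasing to zero so that

$$\sum_{i\in I_k}\langle v_i,u_i\rangle\le2^{-k}\max_i|u_i|\quad\text{whenever }y_i+u_i\in A,\ |u_i|\le\delta_k.\tag{4}$$

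**2.** Regard the sets $I_k$ as disjoint. Since $E$ is closed and nowhere dense, we can successively choose disjoint closed intervals $J_i\subset(0,1)\setminus E$, each in as small a neighborhood of $t_i$ as we wish. On $J_i$, replace $x_0$ by a Lipschitz path in $A$ with the same end points, which goes to $x_0(t_i)$, visits $y_i$ at a time $s_i$, and returns through $x_0(t_i)$.

If the neighborhoods are small enough, these changes have total $W^{1,1}$-norm less than $\varepsilon$, and

$$\Big(\sum_{i\in I_k}|v_i|\,|s_i-t_i|^{1/2}\Big)^2\le2^{-k}\delta_{k+1}.\tag{5}$$

Let $\bar x$ be the resulting arc.

**3.** Suppose $\bar x+h$ lies in $A$ and $\delta_{k+1}<\|h\|_{1,1}\le\delta_k$. Write

$$\langle\nu_0,h\rangle=\langle\nu_0-\nu_k,h\rangle+\sum_{i\in I_k}\langle v_i,h(s_i)\rangle+\sum_{i\in I_k}\langle v_i,h(t_i)-h(s_i)\rangle.$$

Estimate the three terms by (3) and integration by parts, by (4), and by (5) and the Cauchy–Schwarz inequality. This gives

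$$\langle\nu_0,h\rangle\le3\cdot2^{-k}\|h\|_{1,1}+\|\dot h\|_2^2.$$

Also, $\langle\nu_0,h\rangle\le|\nu_0|([0,1])\|h\|_{1,1}$ for every $h$. Hence there is a continuous nondecreasing $\alpha$, with $\alpha(0)=0$, such that

$$\langle\nu_0,h\rangle\le\alpha(\|h\|_{1,1})\|h\|_{1,1}+\|\dot h\|_2^2$$

whenever $\bar x+h$ lies in $A$.

Put $\omega(s)=2s^2+\int_0^{4s}\alpha$. This function is convex and $C^1$, with $\omega'(0)=0$. One of $|h(0)|$ and $\|\dot h\|_1$ is at least $\|h\|_{1,1}/2$, and $\int_0^{2s}\alpha\ge s\alpha(s)$. Jensen's inequality therefore gives

$$\omega(|h(0)|)+\int_0^1\omega(|\dot h|)\,dt-\langle\nu_0,h\rangle\ge|h(0)|^2+\|\dot h\|_2^2.$$

The left side is the value at $\bar x+h$ of the required functional, with

$$\ell_0(x)=\omega(|x-\bar x(0)|)-\langle\nu_0([0,1]),x-\bar x(0)\rangle,$$

$$L(t,v)=\omega(|v-\dot{\bar x}(t)|)-\langle\nu_0([t,1]),v-\dot{\bar x}(t)\rangle.$$

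For any multiplier, $q=0$, and the condition at the free right end gives $p(t)=-\nu([t,1])$. On the other hand, $p(t)=-\lambda\nu_0([t,1])$ at zero and almost everywhere. Thus $\nu=\lambda\nu_0$. If $\lambda=0$, then $p=0$, and $\mu=0$ because $\gamma\ne0$. This contradicts nontriviality. ∎

### 4.2 Proof of Theorem 3.2

**1.** Put $Z(y)=\mathbb R$ for $y\le0$. If $a$ is an integer power of two and $a\le y\le2a$, put

$$Z(y)=2a\mathbb Z\cup(2a\mathbb Z-y).$$

The definitions agree at common end points, and $Z$ is 1-Lipschitz in the Hausdorff metric. Define

$$D(\xi,y)=d(\xi,Z(y)),\qquad H(\xi,y)=16D(\xi,y)-y.$$

Then $H$ is Lipschitz and $H(\xi,0)=0$. Its graph has branching valleys that descend away from the axis $y=0$.

Given $(\xi,y)$ and $s>0$, move a point of $Z(y)$ nearest to $\xi$ into $Z(y+s)$ by at most $s$, and move $\xi$ by the same amount. We obtain $\xi'$ with

$$|\xi'-\xi|\le s,\qquad H(\xi',y+s)\le H(\xi,y)-s.$$

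So every Fréchet subgradient $(\alpha,\beta)$ of $H$, and hence every limiting one, satisfies $|\alpha|+|\beta|\ge1$. Since $N(A,te_1)=\mathbb R_+(\partial H(t,0)\times\{-1\})$, this cone does not contain $-e_3$.

**2.** We prove optimality by averaging. For $a\le y\le2a$, the set $Z(y)$ has period $2a$ and gaps of lengths $y$ and $2a-y$. Thus $0\le D\le y/2$, and the mean of $D(\cdot,y)$ is

$$\bar D(y)=\frac{y^2+(2a-y)^2}{8a}\ge\frac y8.$$

Set $\bar D(y)=0$ for $y\le0$, and let

$$W(\xi,y)=16\int_0^\xi(D(s,y)-\bar D(y))\,ds.$$

Then $H\ge|y|+W_\xi$ and $|W_\xi|\le8|y|$. By periodicity in each strip, $|W|\le16y^2$, and $W$ is $64a$-Lipschitz in $y$ on that strip.

Take a feasible arc $x=(\xi,y,z)$ of finite cost, and put $u=\dot x-e_1$. Separating the increments in the two arguments of $W$, we get

$$\Big|\frac d{dt}W(\xi,y)-W_\xi(\xi,y)\Big|\le8|y||\dot\xi-1|+64|y||\dot y|\le72|y||u|\quad\text{a.e.}$$

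The two end point values of $W$ contribute at most

$$32\max_ty^2\le32\int_0^1(y^2+2|y||u|)\,dt.$$

Since $z\ge H(\xi,y)$, the cost is at least

$$\int_0^1\Big(\tfrac12|u|^2+|y|-136|y||u|-32y^2\Big)dt\ge\int_0^1(|y|-9280y^2)\,dt.$$

This is nonnegative if $\max|y|\le10^{-4}$, while $\bar x$ has cost zero.

**3.** Every multiplier has $p=0$ a.e. and $q=\lambda e_3$. Together with the free end point conditions, this gives $\nu=-\lambda e_3dt$. The last coordinate of $\gamma$ is $-1$, so $\mu=\lambda\,dt$, and nontriviality forces $\lambda>0$. ∎

### 4.3 Proof of Theorem 3.3

Write the state as $(\xi,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and put

$$Y(\xi)=\{\xi^+(3,-1),\ \xi^+(-1,3)\},\qquad\rho(\xi,y)=\min_{y'\in Y(\xi)}|y-y'|_\infty.$$

The data are

$$g=\rho(\xi,y)-z,\qquad F=\{0\}\times[-1,1]^2\times\{0\},\qquad\ell=y_1(0)+y_2(1)-\xi(1)+4z(1).$$

Along a feasible arc, $\xi$ and $z\ge0$ are constant. There are three cases.

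- If $\xi\le0$, then $|y(t)|_\infty\le z$, so $\ell\ge2z-\xi\ge0$.
- If $0\le z<2\xi$, the squares of radius $z$ around the two points of $Y(\xi)$ are disjoint. By continuity, $y(t)$ stays in one of them. Hence $\ell\ge\xi+2z\ge0$.
- If $z\ge2\xi>0$, both coordinates of $y(t)$ are at least $-\xi-z$. Hence $\ell\ge2z-3\xi\ge0$.

Thus zero is a global solution.

Every multiplier has $q=0$ and $p_y=0$ a.e. Transversality gives $\mu([0,1])=4\lambda$, so $\lambda>0$ by nontriviality. Taking $\lambda=1$, we obtain

$$\nu_y=(-1,0)\delta_0+(0,-1)\delta_1,\qquad\nu_\xi([0,1])=1.\tag{6}$$

Let $y'\in Y(\xi)$ be nearest to $y$. Then $\rho\le\rho(\xi,y)$ on the translate of $\operatorname{Graph}Y$ by $(0,y-y')$. So a Fréchet subgradient of $\rho$ at $(\xi,y)$ is a Fréchet normal to $\operatorname{Graph}Y$ at $(\xi,y')$. It follows that the first three coordinates of any element of $N(A,0)$ form an element of $N(\operatorname{Graph}Y,0)$.

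This graph consists of the rays through $(-1,0,0)$, $(1,3,-1)$ and $(1,-1,3)$. A limiting normal at zero is either orthogonal to one of these vectors or has nonpositive inner product with all three. Therefore:

- $(\alpha,0,0)$ is a limiting normal only if $\alpha=0$;
- $(\alpha,-1,0)$ or $(\alpha,0,-1)$ is a limiting normal only if $\alpha\in\{-1,0,3\}$.

Suppose $\gamma(t)\in N(A,0)$ $\mu$-a.e. By (6), $\nu_\xi$ then vanishes on $(0,1)$, and its two end point masses lie in $\{-1,0,3\}$. Their sum cannot be $1$, which contradicts (6). ∎

## 5 The Maximum Principle: Proof of Theorem 3.4

We may assume that $m$ is a probability measure and that $\ell(\bar x(0),\bar x(1))=0$.

**1. Two reductions.** If $0\in\partial_C^>g(\bar x(t))$ for some $t$, there is a multiplier with $\nu=0$, and we are done. So assume otherwise, and take $e$ and $C(t)$ from Proposition 2.2.

Put $L(t,x,v)=d(v,F(t,x))$ and

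$$\psi(x)=d((x(0),x(1)),S)+\int_0^1L(t,x,\dot x)\,dt,\qquad M=\{\psi=0\}.$$

Ioffe's optimality alternative [1, Proposition 5.1 and Step 1 of Section 5] gives two possibilities. Either there is a multiplier with $\lambda=0$ and $\mu=0$, or

$$d(x,M)\le K_0\psi(x)\quad\text{near }\bar x\text{ in }W^{1,1}\tag{7}$$

for some $K_0>0$. Only the second case needs attention.

**2. A rescaled value function.** For large $k$ and $b\in\mathcal C$, set

$$\varphi_k(x,b)=\max\Big\{\ell(x(0),x(1)),\ \max_{(t,\gamma)\in\Gamma_{2/k}}\langle\gamma,x(t)-\bar x(t)-k^{-3}b(t)\rangle\Big\},$$

where a maximum over the empty set is $-\infty$. Near $\bar x$, these functions have a common Lipschitz constant in $x$. Let $K_1$ be its product with $K_0$, and define

$$J_k(x,b)=k^3\big(\varphi_k(x,b)+K_1\psi(x)\big)+k^2\|x-\bar x\|_{1,1},$$

$$V_k(b)=\inf\{J_k(x,b):\|x-\bar x\|_{1,1}\le1/k\}.$$

Fix $b$, and let $c=K\max_td(\bar x(t)+k^{-3}b(t),A)$. For large $k$, every $x'\in M$ within $2/k$ of $\bar x$ satisfies $\varphi_k(x',b)\ge-c$. Otherwise $x'$ would have negative cost and, by Proposition 2.1, would satisfy the state constraint. By (7), it follows that

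$$J_k(x,b)\ge k^2\|x-\bar x\|_{1,1}-Kk^3\max_td(\bar x(t)+k^{-3}b(t),A)\tag{8}$$

on the ball of radius $1/k$.

In particular, $V_k(0)=0$. Each $V_k$ is $K$-Lipschitz on the separable space $\mathcal C$. Along a subsequence, to which we now restrict $k$, the $V_k$ converge uniformly on compact sets to a $K$-Lipschitz function $V$. Passing to convergent subsequences of the maximizing times in (8), and using the definition of $T(t)$, we get

$$V(0)=0,\qquad V(b)\ge-K\sup_td(b(t),T(t)).\tag{9}$$

**3. From the value function to multipliers.** A *$k$-multiplier* consists of an arc $x_k$ with $\|x_k-\bar x\|_{1,1}\le1/k$, a number $\lambda_k\in[0,1]$, a nonnegative measure $\pi_k$ of mass $1-\lambda_k$ on $\Gamma_{2/k}$, and functions $p_k,q_k$ with the following properties. Define $\nu_k$ by $\langle\nu_k,h\rangle=\int\langle\gamma,h(t)\rangle\,d\pi_k$. We require

$$p_k(t)=p_k(0)+\int_0^tq_k\,ds+\nu_k([0,t)),$$

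$$(p_k(0),-p_k(1)-\nu_k(\{1\}))\in\big(\lambda_k\partial\ell+K_1\partial d(\cdot,S)\big)(x_k(0),x_k(1))+\tfrac2kB,$$

and, almost everywhere,

$$q_k\in\operatorname{conv}\big\{q:(q,p_k)\in K_1\partial L(t,x_k,\dot x_k)+\{0\}\times\tfrac2kB\big\},\tag{10}$$

$$\langle p_k,u-\dot x_k\rangle\le K_1L(t,x_k,u)+\tfrac2k|u-\dot x_k|\quad\text{for all }u.$$

Let $\mathcal N$ be the set of weak* limits of such measures $\nu_k$ along sequences $k\to\infty$. It is an outer limit of subsets of a weak* compact metrizable ball, so it is weak* compact.

*Every element of $\mathcal N$ is the measure $\nu$ of a multiplier.* Indeed, $p_k(0)$ is bounded and $|q_k|\le K_1R$. Along a subsequence, $\lambda_k$ and $p_k(0)$ converge, $q_k\to q$ weakly in $L^1$, $\dot x_k\to\dot{\bar x}$ a.e., and $\pi_k\to\pi$ weakly*, with $\pi$ carried by $\Gamma_0$. Let $\mu$ be the time marginal of $\pi$, and let $\gamma(t)$ be its conditional barycenter. Then $\gamma(t)\in\partial_C^>g(\bar x(t))$ $\mu$-a.e., $\nu=\gamma\mu$, and $\lambda+\mu([0,1])=1$.

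Moreover, $p_k\to p$ a.e. and $p_k(1)+\nu_k(\{1\})\to p(1)+\nu(\{1\})$. Conditions 2 and 4 follow. For almost every $t$, the sets inside the convex hull in (10) are uniformly bounded, and their outer limit lies in the compact set

$$\{q:(q,p(t))\in K_1\partial L(t,\bar x(t),\dot{\bar x}(t))\}.$$

By Mazur's theorem, $q(t)$ belongs to its convex hull. At points of the graph of $F(t,\cdot)$, the set $\partial L$ is contained in the normal cone to that graph [1, Proposition 2.8]. This gives condition 3.

The next lemma is in the spirit of multidirectional mean value inequalities [15].

**Lemma 5.1** *Let $b,h_1,\dots,h_N\in\mathcal C$, $\alpha_i\in\mathbb R$, and $\varepsilon,\delta>0$. Suppose that*

$$V\Big(b+\sum s_ih_i\Big)+\sum\alpha_is_i>V(b)-\varepsilon\delta$$

*on the simplex $\Sigma=\{s\ge0:\sum s_i\le\delta\}$. Then some $\nu\in\mathcal N$ satisfies $\langle\nu,h_i\rangle\le\alpha_i+\varepsilon$ for all $i$.*

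*Proof* By compactness, the same strict inequality holds for $V_k$ when $k$ is large. Thus some point $(x,0)$ is within less than $\varepsilon\delta$ of the infimum of

$$J_k\Big(x,b+\sum s_ih_i\Big)+\sum\alpha_is_i$$

over $\|x-\bar x\|_{1,1}\le1/k$, $s\in\Sigma$. Apply Ekeland's principle with the metric $k^2\|x-x'\|_{1,1}+\varepsilon\sum|s_i-s_i'|$. It gives a point $(x_k,s^k)$ with $\sum s_i^k<\delta$ which minimizes this function plus the distance to $(x_k,s^k)$.

The values at these points are bounded above independently of $k$. By (8) with $b=0$ and the Lipschitz dependence on $b$, we have $\|x_k-\bar x\|_{1,1}=O(k^{-2})$. So only the constraints $s_i\ge0$ can be active. Remove them by adding a large multiple of $\sum s_i^-$.

Divide the functional by $k^3$, regard $s$ as the initial value of an extra state absent from the integrand, and apply Proposition 2.4. Use the sum and maximum rules for $G$-subdifferentials of Lipschitz functions [13]; see also [1, Propositions 2.3 and 2.4]. The inner maximum in $\varphi_k$ is convex in $(x,s)$, and its subgradients are represented by probability measures on $\Gamma_{2/k}$. The $x$-components of the resulting conditions therefore form a $k$-multiplier. The $s$-components give

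$$0\in-\langle\nu_k,h_i\rangle+\alpha_i+[-\varepsilon,\varepsilon]+(-\infty,0].$$

Any weak* cluster point of $(\nu_k)$ has the required property. ∎

**4. A sequence of barrier problems.** Call $(b,y)$ *admissible* if $b\in\mathcal C$, $y$ is a Borel function with values in the open unit ball, and

$$d(b(t),T(t))\le1\ \text{ for all }t,\qquad b(t)-y(t)\in T(t)\ \ m\text{-a.e.}$$

We shall construct Borel functions $y_j$ with $|y_j|<1$, continuous functions $\chi_j:[0,1]\to[0,1]$, and numbers $c_j$. For $j\ge0$, they define

$$\Omega_j(t,y)=\frac1{1-|y|^2}+\sum_{i=1}^j2^{-i}|y-y_i(t)|^2,$$

with value $+\infty$ for $|y|\ge1$, and

$$I_j(b,y,z)=V\Big(b+\sum_{i=1}^jz_i\chi_ie\Big)-\sum_{i=1}^jc_iz_i+\int\Omega_j(t,y(t))\,dm.$$

Let $\iota_j$ be the infimum of $I_j$ over admissible pairs and $0\le z_i\le\tau_i$, with $\tau_i$ specified next.

Put $\bar e=\max\{1,\max|e|\}$ and $\rho_j=2^{-j-2}$. Choose $M_j\ge1$ bounding every $\Omega_i$, together with its first two derivatives in $y$, on $|y|\le1-\rho_j$. This can be done before the $y_i$ are known. Put $\Lambda_j=(K+M_j)\bar e+1$. Choose $\tau_j>0$ decreasing so rapidly that, with $\eta_j=2^{-j}\tau_j/10$,

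$$\bar e\tau_j\le\rho_j,\qquad M_j\bar e^2\tau_j^2\le\eta_j,\qquad(2^j\Lambda_j\tau_j)^{1/2}\le\frac{2^{-j}\rho_j}{M_j},\tag{11}$$

$$\sum_{i\ge1}\Lambda_i\tau_i\le1,\qquad\sum_{i>j}\Lambda_i\tau_i\le\eta_j.\tag{12}$$

We shall have $|c_j|\le M_j\bar e+1$, so the functionals are $\Lambda_j$-Lipschitz in $z_j$. By (9) and (12), their first two terms together are at least $-K-1$. Also, $I_j(0,0,0)\le2$.

Suppose $I_{j-1}$ is defined. Choose a point $(b_j,y_j,z^j)$ in its domain with

$$I_{j-1}(b_j,y_j,z^j)\le\iota_{j-1}+\eta_j.\tag{13}$$

The mapping $T$ is measurable by Proposition 2.2(c). By measurable selection [12, Theorem 14.37], we may assume that $y_j(t)$ minimizes $\Omega_{j-1}(t,\cdot)$ on $b_j(t)-T(t)$ for $m$-a.e. $t$. Its gradient there is a Fréchet normal to $T(t)$ at $b_j(t)-y_j(t)$. Hence

$$w_j(t):=\nabla\Omega_{j-1}(t,y_j(t))\in N(T(t),0)\qquad m\text{-a.e.}\tag{14}$$

Furthermore,

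$$\int\frac{dm}{1-|y_j|^2}\le K+4.\tag{15}$$

By (15) and regularity of $m$, there is a compact set $E_j$ on which $|y_j|\le1-3\rho_j$ and $b_j-y_j\in T$, such that

$$m([0,1]\setminus E_j)\le7(K+4)\rho_j.\tag{16}$$

The set $\{t:d(b_j(t),T(t))<1-2\rho_j\}$ contains $E_j$ and is relatively open by Proposition 2.2(c). Choose $\chi_j$ vanishing outside this set, equal to one on $E_j$, and satisfying

$$m(\{\chi_j>0\}\setminus E_j)\le\eta_j/M_j.$$

Finally, put

$$c_j=2^{-j}-\int_{E_j}\langle w_j,e\rangle\,dm.$$

This defines $I_j$.

**5. Convergence.** We first show that the infimum drops at each stage. Take

$$b'=b_j-\tau_j\chi_je,\qquad z'=(z^j,\tau_j).$$

The argument of $V$ is the same as in (13), and $d(b'(t),T(t))\le1-\rho_j$ wherever $\chi_j(t)>0$. Put $y'=y_j-\tau_je$ on $E_j$ and $y'=y_j$ where $\chi_j=0$. On the remaining set, choose $y'$ measurably with $b'-y'\in T$ and $|y'|\le1-\rho_j$. The pair $(b',y')$ is admissible.

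The functions $\Omega_j$ and $\Omega_{j-1}$ have the same value and gradient at $y_j(t)$. Taylor's formula on $E_j$ and (11) give

$$\iota_j\le\iota_{j-1}+\eta_j-c_j\tau_j-\tau_j\int_{E_j}\langle w_j,e\rangle\,dm+M_j\bar e^2\tau_j^2+\eta_j\le\iota_{j-1}-7\eta_j.$$

Consequently, for $l>j$,

$$I_{l-1}(b_l,y_l,z^l)\le\iota_j+\eta_l\le\iota_{j-1}-6\eta_j.$$

On the other hand, setting the coordinates $z_i^l$, $i\ge j$, to zero and using (12), we obtain

$$I_{l-1}(b_l,y_l,z^l)\ge\iota_{j-1}+2^{-j}\|y_l-y_j\|_{L^2(m)}^2-\Lambda_jz_j^l-\eta_j.$$

Together, these yield the key estimate

$$2^{-j}\|y_l-y_j\|_{L^2(m)}^2+5\eta_j\le\Lambda_jz_j^l\le\Lambda_j\tau_j\qquad(l>j).\tag{17}$$

By (11) and (17), the $y_j$ converge in $L^2(m)$ and $m$-a.e. to a function $y$, with

$$\|y-y_j\|_{L^2(m)}\le2^{-j}\rho_j/M_j.\tag{18}$$

Fatou's lemma and (15) show that $|y|<1$ $m$-a.e. Hence $w_j$ converges $m$-a.e. to

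$$w=\frac{2y}{(1-|y|^2)^2}+\sum_{i\ge1}2^{1-i}(y-y_i).$$

By (14) and Proposition 2.2(b),

$$w(t)\in N(T(t),0),\qquad|w(t)|\le-\langle w(t),e(t)\rangle\qquad m\text{-a.e.}\tag{19}$$

It remains to find $\nu\in\mathcal N$ with $d\nu/dm=w$.

**6. Choice of the multiplier.** The sets $G_\rho=\{t:\sup_l|y_l(t)|\le1-\rho\}$ increase to a set of full $m$-measure as $\rho\downarrow0$. Fix $G=G_\rho$ and continuous selections $h_1,\dots,h_N$ of $C(\cdot)$. Let $s,s'\in\mathbb R^N_+$ and $h=\sum s_ih_i$.

For $l>N$, change $(b_l,y_l,z^l)$ as follows: add $h$ to $b_l$, add $h$ to $y_l$ on $G$ only, and subtract $s_i'$ from $z_i^l$ for $i\le N$. By Proposition 2.2(b) and (17), the new point lies in the domain of $I_{l-1}$ whenever $s,s'$ are small, with a bound independent of $l$.

Write $\hat b_l=b_l+\sum_{i<l}z_i^l\chi_ie$. Then (13) gives

$$V\Big(\hat b_l+\sum s_ih_i-\sum s_i'\chi_ie\Big)+\sum s_i\int_G\langle w_l,h_i\rangle\,dm+\sum s_i'c_i\ge V(\hat b_l)-\eta_l-c|s|^2,$$

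where $c$ does not depend on $l$. On $G$, the convergence $w_l\to w$ is bounded. So for any $\varepsilon>0$, Lemma 5.1 applies, with $w$ in place of $w_l$, if we first take $\delta$ small and then $l$ large. Letting $\varepsilon\downarrow0$, we obtain $\nu\in\mathcal N$ such that

$$\langle\nu,h_i\rangle\le\int_G\langle w,h_i\rangle\,dm,\qquad-\langle\nu,\chi_ie\rangle\le c_i\qquad(i\le N).$$

These conditions are weak* closed, and by (19) they become stronger as $G$ grows. By compactness of $\mathcal N$, a single $\nu$ satisfies them for all $G_\rho$, all continuous selections of $C(\cdot)$, and all indices.

Taking the selection $e$ and using (19), we see that $w\in L^1(m)$. Put $\sigma=\nu-wm$. Then $\langle\sigma,\chi(e+u)\rangle\le0$ for all continuous $\chi\ge0$ and all $u\in\mathcal C$ with $|u|\le1$. Taking the supremum over $u$ gives

$$\int\chi\,d|\sigma|\le-\langle\sigma,\chi e\rangle.$$

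In particular, since $\langle w,e\rangle\le0$,

$$|\sigma|(E_j)\le c_j+\int\chi_j\langle w,e\rangle\,dm\le2^{-j}+\int_{E_j}\langle w-w_j,e\rangle\,dm.\tag{20}$$

On the part of $E_j$ where $|y-y_j|\le\rho_j$, we have

$$|w-w_j|\le M_j|y-y_j|+2^{3-j}.$$

On the rest of $E_j$,

$$\langle w-w_j,e\rangle\le M_j\bar e\le M_j\bar e\,|y-y_j|/\rho_j.$$

Thus (18) and (20) give

$$|\sigma|(E_j)\le(1+9\bar e)2^{-j}\to0.$$

By (16), $m([0,1]\setminus E_j)\to0$ as well. Therefore $\sigma$ is singular with respect to $m$, and $d\nu/dm=w$. In view of (19) and Step 3, the theorem is proved. ∎

## 6 An Open Problem

In Theorem 3.4, the measure $m$ is chosen before the multiplier, and Theorem 3.3 shows that this order cannot be reversed. The obstruction in that example relies on atoms. I do not know whether one can always arrange that $\gamma(t)\in N(T(t),0)$ almost everywhere with respect to the whole nonatomic part of $\mu$. The proof makes the remainder $\sigma$ singular with respect to $m$, but does not show that it can be made purely atomic.

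## 7 Conclusions

For a nondegenerate time-independent state constraint, no Clarke normal can be excluded by looking only at the constraint set and the current point. An improvement has to take the optimal arc into account. For Lipschitz inclusions, the tangent cones along the arc provide one. For semialgebraic sets, they remove convexification from the absolutely continuous part of the multiplier outside a closed nowhere dense set of times. The three examples show that the exceptional set, a restriction on the constraint set, and the exclusion of the singular part are each unavoidable.
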